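# Overlap of critical states in a single sample: is Chalker's correlation typical for strong fractality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chalker's ansatz describes the ensemble average of the overlap of two critical eigenfunctions. We ask when one $N\times N$ critical power-law random matrix reproduces this average. Consider the site-averaged product of the local densities of states in two fixed disjoint energy windows, at resolution $N^{-a}$ with $a<1$. At any coupling $b$, provided the information dimensions $d_1,d_1'$ in these windows exist, we prove that the product is self-averaging if $a(2-d_1-d_1')<1$ and tends to zero in probability if $a(2-d_1-d_1')>1$. We also establish both regimes without assuming that the dimensions exist. For small $b$ the threshold is $a=\frac12+O(b^{1/4})$, and almost all pairs of eigenfunctions overlap less than the average by a power of $N$. For large $b$, with diagonal disorder of width $b^{3/4}$ and energies within that width, self-averaging holds for every $a<1$.

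---

Eigenfunctions at an Anderson transition are multifractal [1,2]. In a $d$-dimensional sample of $N$ sites their moments $\sum_x|\psi_n(x)|^{2q}$ scale as $N^{-(q-1)d_q/d}$, and nearly all of the norm lies on about $N^{d_1/d}$ sites. A local interaction couples two such states through the overlap

$$O_{nm}=\sum_x|\psi_n(x)|^2|\psi_m(x)|^2 .$$

According to Chalker and Daniell [3], its average at energy separation $\omega$ obeys $N\langle O_{nm}\rangle\propto\omega^{-(1-d_2/d)}$. The underlying dynamical scaling is supported numerically [4,5], and strong average overlap near the transition was derived for sparse random matrices in Ref. [6].

Kravtsov, Ossipov, Yevtushenko and Cuevas [7] stressed that this is puzzling for strong fractality, because two very sparse states should usually miss each other. They nevertheless confirmed the averaged law to second order in a virial expansion. This leaves open what happens in a given realization. Here we show that the answer changes along the line of critical ensembles, and we locate the change.

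We use the power-law ensemble [8] in the form of Ref. [7]. The Hermitian $N\times N$ matrix $H$ has independent centered Gaussian entries, complex off the diagonal, with

$$\langle|H_{xy}|^2\rangle=v_{x-y}=\frac{b^2/2}{b^2+(x-y)^2}\quad(x\ne y),\qquad \langle H_{xx}^2\rangle=\frac{w^2}{2}.\tag{1}$$

Reference [7] has $w=1$. Fractality is strong for $b\ll1$. Put $G(z)=(H-z)^{-1}$ and $\rho_x(z)=\pi^{-1}\operatorname{Im}G_{xx}(z)$. The correlation function of one sample is

$$K(E,E')=\frac1N\sum_x\rho_x(E+i\eta)\rho_x(E'+i\eta)=\frac1N\sum_{n,m}O_{nm}\,\delta_\eta(E-E_n)\delta_\eta(E'-E_m),$$

where $\delta_\eta$ is the Lorentzian of width $\eta=N^{-a}$, $0<a<1$. The energies range over fixed disjoint compact intervals $U,U'$, which may be arbitrarily close to each other.

The average of $K$ is never negligible:

$$c\le\iint_{U\times U'}\langle K\rangle\le1 .$$

Indeed, since $\sum_r v_r<\infty$, a site and its neighbor form, with probability bounded below, an almost isolated resonant pair with one level in each interval. As $N\to\infty$, we say that

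- $K$ is *self-averaging* if $\iint_{U\times U'}\langle|K-\langle K\rangle|\rangle\to0$;
- $K$ *collapses* if $\iint_{U\times U'}\langle\min(K,1)\rangle\to0$.

The information dimension $d_1(E)$ is said to exist on $U$ if, for every $\delta>0$,

$$\frac1N\sum_x\Big\langle\sum_{E_n\in U}|\psi_n(x)|^2\,\mathbf 1\Big\{\Big|\frac{\ln|\psi_n(x)|^2}{\ln N}+d_1(E_n)\Big|>\delta\Big\}\Big\rangle\to0 .\tag{2}$$

**Theorem 1.** *Let $b,w>0$, and assume that $d_1$ exists on $U$ and $U'$. Let $D_-$ and $D_+$ be the infimum and supremum of $d_1(E)+d_1(E')$ on $U\times U'$. Then $K$ is self-averaging if $a(2-D_-)<1$, and it collapses if $a(2-D_+)>1$.*

Self-averaging at every resolution $N^{-a}$ is therefore lost at $d_1(E)+d_1(E')=1$. The next theorem does not assume (2).

**Theorem 2.** *(a) Let $w=1$ and let $b$ be sufficiently small. Then $K$ is self-averaging for $a<\frac12$ and collapses for $a>\frac12+Cb^{1/4}$, with an absolute constant $C$. The expected number of pairs with $E_n\in U$, $E_m\in U'$ and $O_{nm}>N^{-1.05}$ is $O(N^{1.99})$.*

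*(b) Let $b$ be sufficiently large, $w=b^{3/4}$ and $U,U'\subset[-w,w]$. Then $K$ is self-averaging for every $a<1$.*

The threshold is the one at which independent random sets of $N^{d_1}$ and $N^{d_1'}$ sites begin to intersect. It is also the Kahane–Peyrière criterion [9] for a product of two independent cascades. Eigenvectors of one matrix are not independent, however. We use the independence of disjoint spatial blocks instead, together with a truncated second moment of the kind used for multiplicative chaos [10]. Theorem 2 also requires rough rigorous versions of the predictions [8,11] that $d_1$ is near 0 at weak hopping and near 1 at strong hopping.

We first collect consequences of averaging over the diagonal entries $V_x=H_{xx}$ [12,13]. Let $p$ be their density and $\kappa=\max p=1/(\sqrt\pi w)$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|u\|_B$ for the norm of $u$ restricted to $B$. For diagonal $\Gamma\ge0$ put $|u|_\Gamma=\|\Gamma^{1/2}u\|$ and $G^\Gamma=(H-E-i\Gamma)^{-1}$. Formulas (3)–(9) also hold for principal submatrices and after adding a fixed real potential.

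We have $G^\Gamma_{xx}=1/(V_x-\zeta_x)$, where $\zeta_x$ does not depend on $V_x$ and $\operatorname{Im}\zeta_x\ge0$. Integration over $V_x$ alone gives

$$\langle\operatorname{Im}G^\Gamma_{xx}\rangle\le\pi\kappa,\qquad\langle|G^\Gamma_{xx}|^s\rangle\le C_s\kappa^s\quad(0<s<1).\tag{3}$$

Let $k_i$ be the eigenvalues of $\Gamma^{1/2}G(E)\Gamma^{1/2}$, and let $\Xi$ be its Hilbert–Schmidt norm. The quantity $t\operatorname{Im}\operatorname{tr}\Gamma G^{t\Gamma}=\sum_i t^2k_i^2/(1+t^2k_i^2)$ is at least $\frac12$ when $\Xi\ge1/t$. By (3) and the resolvent identity,

$$\mathbb P(\Xi\ge\lambda)\le\frac{2\pi\kappa\operatorname{tr}\Gamma}{\lambda},\qquad|G(E)\xi|_\Gamma\le(1+\Xi)\,|G^\Gamma\xi|_\Gamma .\tag{4}$$

Let $h$ be the off-diagonal part of column $x$, and let $G^{(x)}$ be the resolvent with site $x$ deleted. The vector $u_z=e_x-G^{(x)}(z)h$ equals 1 at $x$ and solves $(H-z)u=0$ at all other sites. For $z=E+i\eta$ we have $\zeta_x=z+h^*G^{(x)}h$ and $\sigma:=\operatorname{Im}\zeta_x=\eta\|u_z\|^2$. The spectral theorem and integration over $V_x$ give

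$$\|u_z\|\le\|u_E\|\le(1+\eta\|G^{(x)}(E)\|)\,\|u_z\|,\tag{5}$$

$$\sigma\rho_x\le1/\pi,\qquad\langle\rho_x\mathbf 1\{\sigma\rho_x\le\delta\}\rangle\le C\kappa\sqrt\delta .\tag{6}$$

At an eigenvalue,

$$u_{E_n}=\psi_n/\psi_n(x),\qquad|\psi_n(x)|^{-2}=\|u_{E_n}\|^2=\zeta_x'(E_n).\tag{7}$$

Changing variables from $V_x$ to $E_n$ shows that, for $\Phi\ge0$ independent of $V_x$,

$$\Big\langle\sum_n|\psi_n(x)|^2\Phi(E_n)\Big\rangle=\int\langle p(\zeta_x(E))\,\Phi(E)\rangle\,dE .\tag{8}$$

Given $G^{(x)}$, the form $h^*G^{(x)}h$ has mean $\sum_yv_{x-y}G^{(x)}_{yy}$. Its standard deviation is the $\Xi$ of $G^{(x)}$ for $\Gamma_y=v_{x-y}$. Hence (3) and (4) imply

$$\langle|\zeta_x(E)-E|^{2/3}\rangle\le C\kappa^{2/3}\sum_yv_{x-y}^{2/3}.\tag{9}$$

By the *measure* of a set of triples $(x,E,H)$ we mean that $x$ is uniform, $E$ has Lebesgue measure on $U\cup U'$, and $H$ has the law (1). The right side of (9) is bounded in $N$, and $p$ is positive. So a set defined without reference to $V_x$ has measure $o(1)$ if and only if it has site-averaged mass $o(1)$ in the sense of (8).

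Two estimates drive the proof of Theorem 1. Until that proof is complete, constants may depend on $b,w,U,U'$.

**Lemma 1.** *Cut the sample into consecutive blocks of length $R$, and let $H'$ be $H$ with all bonds between blocks removed. For $z=E+i\eta$ with $0<\eta\le\frac12$,*

$$\frac\eta N\langle\|G(z)-G'(z)\|_2^2\rangle\le C\,\frac{\ln(2R)\ln^2\eta}{\eta R}.$$

*Proof.* Put $A=|H'-z|^{-1/2}$ and form the Birman–Schwinger matrix $T=A(H-H')A$. By (3), $\langle(A^2)_{xx}\rangle\le C|\ln\eta|$. Different blocks are independent, so

$$\langle\|T\|_2^2\rangle=\sum_{(x,y)\text{ cut}}v_{x-y}\langle(A^2)_{xx}\rangle\langle(A^2)_{yy}\rangle\le C\frac NR\ln(2R)\ln^2\eta .$$

Split $T=T_1+T_2$ spectrally, with $\|T_2\|\le\frac12$ and $\operatorname{rank}T_1\le4\|T\|_2^2$. The matrix $S=A(H'-z)A$ is unitary. The Hermitian matrix $H'+A^{-1}T_2A^{-1}$ has resolvent $G''=A(S+T_2)^{-1}A$, whence $\|G''-G'\|_2\le2\|T\|_2/\eta$. Finally, $G-G''$ has norm at most $2/\eta$ and rank at most $\operatorname{rank}T_1$. ∎

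Recall that $\rho_x=\eta\|Ge_x\|^2/\pi$ and $\int\rho_x\,dE=1$. By Cauchy–Schwarz, the site average of $\int\langle|\rho_x-\rho_x'|\rangle dE$ over any bounded interval tends to zero whenever the bound in Lemma 1 does.

**Lemma 2.** *If $|E-E'|\ge\omega>0$, then $\langle\rho_x(E+i\eta)\rho_x(E'+i\eta)\rangle\le C(\omega)$, uniformly in $x$, $\eta$ and $N$.*

*Proof.* Let $\mu_x=\sum_n|\psi_n(x)|^2\delta_{E_n}$. For pairs of levels closer than $\omega/2$, one of the two Lorentzians is bounded, and (3) applies. It therefore suffices to show that $\langle\mu_x\otimes\mu_x\rangle$ has bounded density away from the diagonal.

By (7), $\mu_x$ is the vague limit of $(2\delta)^{-1}\mathbf 1\{|V_x-\zeta_x(E)|<\delta\}\,dE$. By Fatou's lemma and integration over $V_x$, it remains to bound the density of $\zeta_x(E)-\zeta_x(E')$ near zero. This is the density of $h^*Ah$ near $E'-E$, where $A=G^{(x)}(E)-G^{(x)}(E')$.

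Given $A$, this form is a linear combination of independent exponential variables, so its density is log-concave. If its mean is $m$ and its standard deviation is $\tau$, its density at $t$ is therefore at most $C/\max(\tau,|t-m|)$. Here

$$m=\sum_yv_{x-y}A_{yy},\qquad\tau^2\ge\sum_yv_{x-y}^2A_{yy}^2 .$$

Let $r\ge1$ be the least integer with $\sum_{|y-x|>r}v_{x-y}|A_{yy}|\le|E-E'|/2$. Then $|m|\le\sqrt{2r}\,\tau+|E-E'|/2$, so the density near $E'-E$ is at most $C\sqrt r$. By (3) with $s=\frac78$, we have $\mathbb P(r>k)\le Ck^{-3/4}$. Thus $\langle\sqrt r\rangle\le C$. ∎

Now fix a large integer $L$ and set

$$\epsilon=a/L^2,\quad M=\lceil N^{(a+\epsilon)/L}\rceil,\quad R_j=M^j,\quad\eta_j=\eta M^{L-j}\quad(1\le j\le L).$$

Then $\eta_jR_j\sim N^\epsilon$. Cut the sample into nested blocks of lengths $R_j$. We discard the incomplete block of size less than $R_L$, which contributes $o(1)$ to $\iint\langle K\rangle$.

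Let $\Lambda_j$ be the block of length $R_j$ containing $x$. A superscript $j$ refers to $H$ restricted to $\Lambda_j$. Abbreviate

$$\rho_x^j=\rho_x^j(E+i\eta_j),\qquad\nu_j=\|u_E^j\|^2 .$$

By Lemma 1, replacing $\rho_x$ by $\rho_x^L$ changes $K$ by $o(1)$ in $L^1$. The *weight* of a set of triples is its measure taken with density $\rho_x^L$. For sets independent of $V_x$, the weight is at most $\kappa$ times the measure.

Divide the energy axis into intervals of length $\eta_j$. With $C_1$ a large constant, call such an interval $I$ *regular* for $x$ if

$$\int_I\rho_x^L\,dE\le C_1\eta_j\inf_I\rho_x^j\qquad\text{and}\qquad\inf_I\sigma^j\rho_x^j\ge N^{-\epsilon}.\tag{10}$$

**Lemma 3.** *Outside a set of weight $o(1)$, for every $j$, the energy $E$ lies in a regular interval and*

$$\rho_x^j=N^{O(\epsilon)}R_j/\nu_j .\tag{11}$$

*Outside a set of measure $o(1)$, for every $j<L$,*

$$\|u_E^{j+1}\|_{\Lambda_j}^2\ge N^{-5\epsilon}\nu_j .\tag{12}$$

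*Proof.* By Harnack's inequality, positive harmonic functions evaluated at height $\eta_j$ vary by a bounded factor on $I$. The Poisson formula gives $\int_I\rho_x^L\le C\eta_j\inf_I\rho_x^L(\cdot+i\eta_j)$. If the first condition in (10) fails, then $\rho_x^L(\cdot+i\eta_j)\ge2\rho_x^j$ on $I$, and hence

$$\int_I\rho_x^L\le C\int_I|\rho_x^L(\cdot+i\eta_j)-\rho_x^j| .$$

These intervals have total weight $o(1)$ by Lemma 1. If only the second condition fails, then $\sigma^j\rho_x^j\le CN^{-\epsilon}$ throughout $I$, and (6) applies.

By (4) and (5), $\|u_E^j\|\le N^{2\epsilon}\|u^j_{E+i\eta_j}\|$ outside a set of measure $o(1)$. Together with (6) and (10), this gives (11).

The proof of (12) compares an eigenfunction with a resolvent, in the spirit of Ref. [14]. Choose $z\in\bar I+i\eta_j$ to minimize the norm of $\Delta=(G^{j+1}-G^j)(z)e_x$. An eigenvector $\psi$ of $H^{j+1}$ with eigenvalue $E\in I$ satisfies

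$$|\psi(x)|=|E-z|\,|\psi^*G^{j+1}(z)e_x|\le2\eta_j\big(\|\psi\|_{\Lambda_j}\|G^j(z)e_x\|+|\psi^*\Delta|\big).$$

The eigenvectors for which the last term is the larger have total mass at $x$ at most $16\eta_j^2\|\Delta\|^2$. Summed over $I$ and averaged, this is $o(1)$ by Lemma 1. For the others, (6) and (7) give

$$\|u_E^{j+1}\|_{\Lambda_j}^{-2}\le C\eta_j\rho_x^j\le C\|u^j_{E+i\eta_j}\|^{-2}.$$

The two ends of this inequality do not involve $V_x$. By (8) and (9), the inequality between them fails on a set of measure $o(1)$. This proves (12). ∎

**Lemma 4.** *(a) Suppose there are $\delta_L\to0$ such that, outside a set of measure $\delta_L+o(1)$,*

$$\nu_L\ge N^{-\delta_L}(R_L/R_j)^{D}\,\nu_j\qquad(1\le j\le L)\tag{13}$$

*for $E\in U$, and likewise with $D'$ for $E\in U'$. If $a(2-D-D')<1$, then $K$ is self-averaging.*

*(b) Suppose that, outside a set of weight $o(1)$, $\rho_x^L\ge N^\alpha$ on $U$ and $\rho_x^L\ge N^{\alpha'}$ on $U'$, with $\alpha+\alpha'>1$. Then $K$ collapses. The same holds with $\rho_x$ replacing $\rho^L_x$ here and in the weight.*

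*Proof.* (a) Let $f_x(E)=\rho_x^L$ if (10), (11) and (13) hold for all $j$, and let $f_x(E)=0$ otherwise. Put $K_f=N^{-1}\sum_xf_x(E)f_x(E')$. Since $\int\rho_x^L\,dE=1$,

$$\iint\langle|K-K_f|\rangle\le C\delta_L+o(1).$$

On $U$ we have $f_x\le\Theta_j\rho_x^j$, where $\Theta_j=N^{\delta_L+O(\epsilon)}(R_L/R_j)^{1-D}$. Define $\Theta_j'$ on $U'$ in the same way.

Sites in different blocks of length $R_L$ contribute independently to $K_f$. Suppose that $x,y$ share a block of length $R_{j+1}$ but not one of length $R_j$. By (10) and Harnack's inequality,

$$\int_Uf_xf_y\le\Theta_j\int_Uf_x\rho_y^j\le C\Theta_j\int\rho_x^j\rho_y^j ,$$

where the last integral runs over the $\eta_j$-neighborhood of $U$. The functions $\rho_x^j$ and $\rho_y^j$ are independent. Multiplying by the corresponding bound on $U'$ and applying Lemma 2 to each of the two blocks gives

$$\iint\langle f_x(E)f_x(E')f_y(E)f_y(E')\rangle\le C\Theta_j\Theta_j' .$$

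If $x,y$ share a block of length $R_1$, use instead $f_y\le\Theta_1/\eta_1\le M\Theta_1$. Summing over all pairs,

$$\iint\operatorname{Var}K_f\le CM^2N^{2\delta_L+O(\epsilon)}\sum_j\frac{R_j}N\Big(\frac{R_L}{R_j}\Big)^{2-D-D'} .$$

Each term of the sum is at most $R_L^{\max(1,\,2-D-D')}/N$. For large $L$ the bound tends to zero. Let $N\to\infty$ and then $L\to\infty$.

(b) The terms of $K$ in which one of the two lower bounds fails have integrated mean $o(1)$. The sum of the remaining terms is either zero or at least $N^{\alpha+\alpha'-1}$, and its integrated mean is at most 1. It is therefore zero outside a set of measure $o(1)$. ∎

*Proof of Theorem 1.* Each block is a copy of the ensemble (1). By (2) and (7)–(9), $\nu_j=R_j^{d_1(E)+o(1)}$ outside a set of measure $o(1)$. So (13) holds with $D=\inf_Ud_1$ and $D'=\inf_{U'}d_1$, which proves the first assertion. By (11), the lower bounds of Lemma 4(b) hold with $\alpha+\alpha'=a(2-D_+)-O(\epsilon)$. Taking $L$ large proves the second. ∎

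Note also that (12) implies (13) with $D=D'=0$. Hence $K$ is self-averaging for $a<\frac12$, for all $b$ and $w$.

We turn to Theorem 2, which requires bounds on the growth of $u=u_E$. From now on the distinguished site is $0$, and $G,G^\Gamma$ denote resolvents with this site deleted, extended by zero. The solutions for two matrices are related by

$$u-u'=-G(H-H')u' .\tag{14}$$

Constants in Lemmas 5–8 do not depend on $b$ or $w$. The first of these lemmas is a weighted relative of Minami's estimate [15].

**Lemma 5.** *Let $Z$ be a fixed matrix on a set $J$ with $\Omega=-\operatorname{Im}Z\ge\gamma>0$, and let $F=(Z+V)^{-1}$. For a fixed matrix $\Phi$ put $Y=\|\Omega^{1/2}F\Phi\|_2$. Then, for $q\ge0$ and $0\le c_y\le1$,*

$$\langle Y^q\operatorname{Im}\operatorname{tr}F\rangle\le(4/\gamma+2^q\pi\kappa|J|)\,\langle Y^q\rangle,\tag{15}$$

$$\Big\langle\Big|\sum_yc_yF_{yy}\Big|^2\Big\rangle\le C\kappa|J|\,(\kappa|J|+1/\gamma).\tag{16}$$

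*Proof.* Put $\theta_x=\gamma\|e_x^*F\Phi\|^2/Y^2$, so that $\sum_x\theta_x\le1$. Replacing $V_x$ by $V_x'$ changes $\Omega^{1/2}F\Phi$ by a matrix of squared norm

$$|V_x-V_x'|^2\operatorname{Im}F'_{xx}\,\theta_xY^2/\gamma .$$

Both $F_{xx}$ and $F'_{xx}$ lie on a circle of diameter $1/\operatorname{Im}\zeta_x$. Therefore

$$|V_x-V_x'|^2\operatorname{Im}F_{xx}\operatorname{Im}F'_{xx}=(\operatorname{Im}\zeta_x)^2|F_{xx}-F'_{xx}|^2\le1 .$$

If $\operatorname{Im}F_{xx}\ge4\theta_x/\gamma$, it follows that $Y\le2\inf_{V_x}Y$. In all cases,

$$Y^q\operatorname{Im}F_{xx}\le4\theta_xY^q/\gamma+2^q(\inf_{V_x}Y)^q\operatorname{Im}F_{xx}.$$

Averaging with (3) and summing over $x$ gives (15).

For $S=\sum_yc_yF_{yy}$ write $|S|^2=\operatorname{Re}S^2+2(\operatorname{Im}S)^2$. The second term is bounded by (15) with $\Phi=1$ and $q=2$. For the first, shifting the Gaussian integrals over $V_y,V_{y'}$ by $-iw$ gives $|\langle F_{yy}F_{y'y'}\rangle|\le C/w^2$. ∎

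**Lemma 6.** *Let $W$ be a block of independent centered complex Gaussians with variances $\tilde v_{yx}$, rows $y\in I$ and columns $x\in J$, where $I\cap J=\emptyset$. Suppose that $H-W-W^*$ and the vector $f$ are independent of $W$, and that $\Gamma>0$ on $I\cup J$. With $m_x=\sum_y\tilde v_{yx}G^\Gamma_{yy}$, averages over $W$ satisfy*

$$\langle|G^\Gamma Wf|_\Gamma^2\rangle\le\sum_{x\in J}|f_x|^2\,\big\langle2|m_x|+|m_x|^2/\Gamma_x\big\rangle .$$

*Proof.* Put $\phi=G^\Gamma Wf$, so that $|\phi|_\Gamma^2=\operatorname{Im}\,(Wf)^*\phi$. Since $\partial\phi_y/\partial W_{yx}=G^\Gamma_{yy}(f_x-\phi_x)$, Gaussian integration by parts gives

$$\langle|\phi|_\Gamma^2\rangle=\operatorname{Im}\sum_x\bar f_x\langle m_x(f_x-\phi_x)\rangle .$$

Now use $2|m_xf_x\phi_x|\le|m_xf_x|^2/\Gamma_x+\Gamma_x|\phi_x|^2$. ∎

Consider first strong fractality, $b\le1$ and $w=1$. We use fractional moments [13] of norms on intervals, with $s=\frac14$. Let $\mathcal M(J)$ be the supremum of $\langle\|u\|_J^s\rangle$ over restrictions of the ensemble to subsets of $[-N,N]$ containing 0, and over all real means of the $V_x$. These means absorb $E$. The supremum is finite by (4). Sites missing from the subset are ignored below.

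**Lemma 7.** *Let $I\subset B$ and $J$ be intervals with $0\notin B$ and $J\cap B=\emptyset$. Let $W$ be the block of $H$ with rows $I$ and columns $J$, and suppose its variances are at most $\bar v\le1/(|I||J|)$. Let $u'$ be the solution with $B$ deleted. Then*

$$\langle\|GWu'\|_B^s\rangle\le C(\bar v|I||B|)^{s/2}\mathcal M(J).$$

*Proof.* Let $\gamma=1/|J|$ and $J_0=J\setminus\{0\}$. An argument $t$ will mean that $V$ is replaced by $V-t\gamma\mathbf 1_{J_0}$. For $|t|\le1$ this shift has Euclidean norm at most 1. So the Gaussian density of $V$ is at most $e$ times the mean of the densities shifted by $\pm t$. It thus suffices to bound the integral of the left side over $t\in[-1,1]$.

Fix the matrix outside $B$ and a vector $f$ on $J$. Take $\Gamma=\mathbf 1_B/|B|+\mathbf 1_I/|I|$. The function $\operatorname{Im}\,(Wf)^*G^\Gamma(t)Wf$ is nonnegative and harmonic for $\operatorname{Im}t>0$. Its integral over $[-1,1]$ is at most $2\pi$ times its value at $t=i$, where $J_0$ has absorption $\gamma$. There (16) gives $\langle|m_x|^2\rangle\le C\bar v^2|I|^2$, so Lemma 6 yields

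$$\int_{-1}^1\langle|G^\Gamma(t)Wf|_\Gamma^2\rangle\,dt\le C\bar v|I|\,\|f\|^2 .$$

By (4), $\langle(1+\Xi)^{2/3}\rangle\le C$ after averaging over the potentials in $B$. Hölder's inequality then gives

$$\int_{-1}^1\langle\|G(t)Wf\|_B^{2s}\rangle\,dt\le C(\bar v|I||B|)^{s}\|f\|^{2s}.\tag{17}$$

We must still account for the dependence of $u'$ on $t$. By the Schur complement formula, on $J_0$ we have $u'(t)=(T-i)(T-t)^{-1}u'(i)$ with $T$ Hermitian. At most $5n$ eigenvalues of $T$ lie in $[-2,2]$, where $n=\operatorname{Im}\operatorname{tr}(T-i)^{-1}$. Separate these eigenvalues and expand the rest in powers of $t$. This gives $u'(t)=\sum_kc_k(t)f_k$ on $J$, with $t$-independent vectors $f_k$ and

$$\int_{-1}^1|c_k|^{2s}dt\le C,\qquad\sum_k\|f_k\|^s\le C(1+n)\|u'(i)\|_{J_0}^s+\mathbf 1\{0\in J\}.$$

The $c_k$ and $f_k$ depend only on the matrix outside $B$. Apply Cauchy–Schwarz and (17) to each term. It remains to use (15) and then subharmonicity:

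$$\langle(1+n)\|u'(i)\|_{J_0}^s\rangle\le C\langle\|u'(i)\|_{J_0}^s\rangle\le C\int\frac{\langle\|u'(t)\|_{J_0}^s\rangle}{1+t^2}\,dt\le C\mathcal M(J).\qquad∎$$

*Proof of Theorem 2(a).* For an interval $J$ and $0<\beta\le s/2$ put

$$R(J)=|J|+\operatorname{dist}(0,J),\qquad\varphi(J)=\big(|J|/R(J)\big)^{3s/4}R(J)^\beta .$$

Let $\mathcal A=\sup_J\mathcal M(J)/\varphi(J)$, which is finite for each $N$.

Take an interval $B$ of length $\ell\le\operatorname{dist}(0,B)$. On $B$ we have $u=-GH_{B,B^c}u'$. For each end of $B$, cut the exterior on that side into layers $J_j$ at distances in $[2^j,2^{j+1})$ from $B$. Cut $B$ into layers $I_i$ in the same way, measured from that exterior. Lemma 7 applies with $\bar v=b^2/\max(4^i,4^j)$. Summing over $i$,

$$\mathcal M(B)\le Cb^s\sum_{\text{ends}}\sum_j\min\big(\sqrt{\ell/2^j},\ \ell/2^j\big)^s\,\mathcal M(J_j).$$

Here $R(J_j)\asymp\max(R(B),2^j)$. After inserting $\mathcal M\le\mathcal A\varphi$, the sum is geometric in each of the ranges $2^j\le\ell$, $\ell<2^j\le R(B)$ and $2^j>R(B)$. We obtain $\mathcal M(B)\le Cb^s\mathcal A\,\varphi(B)$.

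An interval with $\operatorname{dist}(0,J)<|J|$ has $\varphi(J)\asymp R(J)^\beta$. It is covered by $\{0\}$ and the intervals $\pm[2^k,2^{k+1})$ with $2^k\le R(J)$, to which the last bound applies. Altogether,

$$\mathcal A\le C+Cb^s\mathcal A/\beta .$$

For small $b$ we may choose $\beta=2Cb^s$. This gives, uniformly in the site and the energy,

$$\langle\|u_E\|^{1/4}\rangle\le CN^\beta,\qquad\beta=O(b^{1/4}).\tag{18}$$

By (5), (6) and (18), for every $\delta>0$ we have $\rho_x\ge N^{a-8\beta-\delta}$ outside a set of weight $o(1)$. Lemma 4(b) gives collapse for $a>\frac12+8\beta$.

For single pairs, call an entry large if $|\psi_n(x)|^2\ge N^{-0.49}$. Each site has at most $N^{0.49}$ large entries, so at most $N^{1.98}$ pairs are both large at some site. By (7), (8) and (18), the remaining entries with energies in $U\cup U'$ have mean mass $O(N^{\beta-0.061})$ at each site. Since $\sum_m|\psi_m(x)|^2=1$, the overlaps of all other pairs have mean sum $O(N^{0.939+\beta})$. Markov's inequality completes the proof when $\beta\le10^{-3}$. ∎

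Now consider weak fractality. Let $b\ge1$, $w=b^{3/4}$, $|E|\le w$ and $g=b^2/w^2=\sqrt b$. The right side of (9) is then at most $Cw^{2/3}$. We show that one group of long bonds forces $u$ to grow, even though the shorter bonds cannot be treated perturbatively.

**Lemma 8.** *For each $\delta>0$ there is $C_\delta$ with the following property. Let $Q=\lceil C_\delta g\rceil$, $B=[-\ell,\ell]$ and $A=(\ell,Q\ell]$, and let the sample contain $A\cup B$. For every event $\mathcal E$ determined by the restriction of $H$ to $[-R,R]$,*

$$\mathbb P\big(\mathcal E,\ \|u\|_A^2<g\|u\|_B^2/C_\delta\big)\le\delta\,\mathbb P(\mathcal E)+o(1).$$

*At fixed $b$ and $\delta$, the error tends to zero uniformly as $\ell/R\to\infty$, $R\ge1$.*

*Proof.* First omit $\mathcal E$. For large $\ell$, all variances between $A$ and $B$ are at least $\theta^2=b^2/(10Q^2\ell^2)$. Write $H=H'+X+X^*$, where $X$ is an independent $A\times B$ Gaussian block of constant variance $\theta^2$.

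Take $\Gamma=w\mathbf 1_A/|A|+w\mathbf 1_B/|B|$. In Lemma 6, applied to $X$ and to $X^*$, the ratio $m_x/\Gamma_x$ is constant on $B$ and on $A$. By (16), its root mean square is at most $C\theta^2|A||B|/w^2\le Cg/Q$. By (4) and (14), when $Q/g$ is large,

$$|u-u'|_\Gamma\le\tfrac1{10}|u'|_\Gamma$$

with probability at least $1-\delta/3$. If $\|u\|_A^2/|A|\ge\|u\|_B^2/|B|$, the required growth already holds. Otherwise this inequality gives $\|u-u'\|_B\le\frac16\|u\|_B$. Hence

$$|\hat u^*u|\ge\tfrac12\|u\|_B,\qquad\text{where }\hat u=\mathbf 1_Bu'/\|u'\|_B .$$

Put $\xi=X\hat u$ and $H^\perp=H-\xi\hat u^*-\hat u\xi^*$. The Gaussian vector $\xi$ is independent of $(H',H^\perp)$, and (14) gives

$$u=u^\perp-(\hat u^*u)\,G^\perp\xi-(\xi^*u)\,G^\perp\hat u .$$

Restrict to $A$ and project out the two vectors $u^\perp$ and $G^\perp\hat u$. Since $G-G^\perp$ has rank at most two, we get

$$\|u\|_A\ge\tfrac12\,\theta\,s_5\,|\chi|\,\|u\|_B .\tag{19}$$

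Here $s_5$ is the fifth largest singular value of $\mathbf 1_AG\mathbf 1_A$, and $\chi$ is a standard complex Gaussian independent of $H'$.

To bound $s_5$, write $\mathbf 1_AG\mathbf 1_A=(Z+V_A)^{-1}$, with $Z$ Hermitian and independent of $V_A$. Let $n$ count the eigenvalues of $Z+V_A$ in $\Delta=[-tw/|A|,\,tw/|A|]$. Let $n_y$ be the same count after deleting site $y$. By interlacing,

$$\mathbf 1\{n\le4\}\le\mathbf 1\{n_y\le5\}\le\mathbf 1\{n\le6\}.$$

The middle indicator is independent of $V_y$. Applying (8) to $Z+V_A$ and summing over $y$ gives

$$\Big\langle\mathbf 1\{n\le4\}\sum_{y\in A}\int_\Delta p(\zeta_y(\lambda))\,d\lambda\Big\rangle\le6 .$$

Here $\zeta_y(\lambda)$ is the quantity in (9) for $H$ with site 0 deleted and the potential shifted on $A$, up to an added $\lambda$. So, for $r\ge3$ and $|A|\ge t$,

$$\mathbb P(n\le4)\le\frac{3}{tw\,p(rw)}+Cr^{-2/3}=\frac{3\sqrt\pi\,e^{r^2}}t+Cr^{-2/3}.$$

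Choose $r$ and then $t$ to make this at most $\delta/3$. When $n\ge5$ we have $s_5\ge|A|/(tw)$, and (19) becomes $\|u\|_A^2\ge cg|\chi|^2t^{-2}\|u\|_B^2$. Finally, $\mathbb P(|\chi|^2<\delta/3)\le\delta/3$.

Now insert $\mathbf 1_{\mathcal E}$. The averages over $X$ and $V_A$ are unaffected. The bounds (4) and (9) are built from single-site terms, and the trace in (16) can be split into its parts inside and outside $[-R,R]$. The outside parts obey the same bounds conditionally on $\mathcal E$. For the inside parts we drop $\mathbf 1_{\mathcal E}$. Their relative size is $O(R/\ell)$ in (4) and (16). It also tends to zero in (9), because $\sum_{|x|\le R}v_{x-y}^{2/3}\le CR(b/\ell)^{4/3}$ for $y\in A$. ∎

*Proof of Theorem 2(b).* Take $10\delta=4^{-4}$, and take $b$ so large that $g/C_\delta\ge Q^{0.9}$. All but $o(N)$ sites lie at distance at least $R_jN^{-\epsilon}$ from the ends of $\Lambda_j$, for every $j$. Fix such a site as the origin, and fix $E$.

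Apply Lemma 8 in $\Lambda_{j+1}$, with $R=R_j$, at all scales $\ell=\lceil R_jN^\epsilon\rceil Q^k$ satisfying $Q\ell\le R_{j+1}N^{-\epsilon}$. Let $\mathcal F_j$ be the event that growth fails at more than a tenth of these scales. The norm on $[-\ell,\ell]$ is nondecreasing in $\ell$. So outside $\mathcal F_j$, for large $L$ and $N$,

$$\nu_{j+1}\ge M^{0.8}\,\|u_E^{j+1}\|_{\Lambda_j}^2 .$$

On $\mathcal F_j$ the same inequality holds without the factor $M^{0.8}$.

The events $\mathcal F_i$ with $i<j$ are determined by $H^j$. By Lemma 8 and Markov's inequality, every set $S$ of indices satisfies

$$\mathbb P\Big(\bigcap_{j\in S}\mathcal F_j\Big)\le(10\delta)^{|S|}+o(1).$$

Hence more than $k/4$ of the last $k$ steps fail with probability at most $2^{-k}+o(1)$. Sum this over $k\ge k_0=\lceil\sqrt L\rceil$ and join the steps by (12). Outside a set of measure $O(2^{-k_0})+o(1)$,

$$\nu_L\ge M^{-k_0}N^{-5L\epsilon}(R_L/R_j)^{3/5}\,\nu_j\qquad(1\le j\le L).$$

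This is (13) with $D=D'=\frac35$ and $\delta_L=O(L^{-1/2})$. Lemma 4(a) now applies for every $a<1$. ∎

Dynamical scaling associates the length $1/\eta$ with the resolution $\eta$. Under the hypothesis of Theorem 1, the sample size needed to observe the averaged correlation at that resolution is instead $\eta^{-\max(1,\,2-d_1-d_1')}$. By Theorem 2(a), the exponent of this size approaches 2 as $b\to0$.

Several limits of these results should be noted. The energy separation is fixed as $N\to\infty$, and the averaged ansatz itself is neither assumed nor tested. We have not proved that $d_1$ exists or that it is monotone in $b$. For large $b$ we have widened the diagonal distribution relative to Ref. [7], and the conclusion concerns groups of $N^{1-a}$ levels rather than single pairs.

In conclusion, we have shown that (i) whenever the information dimension exists, a single sample reproduces Chalker's correlation at every resolution $N^{-a}$, $a<1$, if $d_1(E)+d_1(E')\ge1$ on the two windows, and fails to do so if this sum is bounded below 1; (ii) in the ensemble of Ref. [7] at small $b$, the average is produced by rare pairs, while almost all pairs overlap less by a power of $N$; and (iii) at large $b$ with $w=b^{3/4}$, the correlation is self-averaging at all these resolutions for energies in $[-w,w]$. Sparse critical states do miss each other in a typical realization, and this is compatible with a large average overlap.

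**References**

[1] F. Wegner, Z. Phys. B **36**, 209 (1980).

[2] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[3] J. T. Chalker and G. J. Daniell, Phys. Rev. Lett. **61**, 593 (1988); J. T. Chalker, Physica A **167**, 253 (1990).

[4] B. Huckestein and R. Klesse, Phys. Rev. B **55**, R7303 (1997).

[5] E. Cuevas and V. E. Kravtsov, Phys. Rev. B **76**, 235119 (2007).

[6] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. B **55**, R16001 (1997).

[7] V. E. Kravtsov, A. Ossipov, O. M. Yevtushenko and E. Cuevas, arXiv:1008.2694; see also V. E. Kravtsov, A. Ossipov and O. M. Yevtushenko, arXiv:1104.3872.

[8] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[9] J.-P. Kahane and J. Peyrière, Adv. Math. **22**, 131 (1976).

[10] N. Berestycki, Electron. Commun. Probab. **22**, no. 27 (2017).

[11] L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990); A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000).

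[12] F. Wegner, Z. Phys. B **44**, 9 (1981); B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).

[13] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[14] A. Kiselev and Y. Last, Duke Math. J. **102**, 125 (2000).

[15] N. Minami, Commun. Math. Phys. **177**, 709 (1996); J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).
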